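# A short convergence proof for a front-based multi-objective augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**2020 MSC:** 90C29, 90C30

**Keywords:** Multi-objective optimization; Augmented Lagrangian method; Convex constraints; Pareto stationarity; Global convergence

**Abstract.** This note concerns FRONT-ALAMO, the augmented Lagrangian method of Cocchi, Lapucci and Mansueto for approximating Pareto fronts. We give a short, self-contained proof of its convergence theorem under the original hypotheses: a smooth objective map with bounded level sets, smooth convex constraints with nonempty feasible set, and positive inner tolerances tending to zero. The theorem says that, however one point is selected from each generated list, every limit point of the resulting sequence is feasible and Pareto-stationary. We obtain the two conclusions together. If the penalty parameter stabilizes, they follow from the two tests that control it. If it diverges, they follow from one inequality, divided once by the parameter and once by its square. No constraint qualification is needed.

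## 1. Introduction

When a decision is judged by several conflicting criteria, one usually wants to see a range of efficient compromises before choosing among them. Scalarization (Eichfelder, 2009) and evolutionary heuristics (Deb et al., 2002) are the traditional ways of computing such compromises. Descent methods, such as that of Fliege and Svaiter (2000), are an alternative that has convergence guarantees and requires no weights. Several later algorithms update a whole list of points, either without derivatives (Custódio et al., 2011; Liuzzi et al., 2016) or with them (Fliege and Vaz, 2016).

For convex constraints, Cocchi and Lapucci (2020) adapted the augmented Lagrangian method (Birgin and Martínez, 2014) to vector objectives. Cocchi, Lapucci and Mansueto (2021), cited below as CLM, turned this single-point scheme into the list-based algorithm FRONT-ALAMO. Their main result (CLM, Propositions 4.4 and 4.5) is that all its limit points are feasible and Pareto-stationary.

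After showing that the iterates are approximately stationary for the subproblems, CLM proceed in three stages. A lemma shows that the multiplier estimates of inactive constraints eventually vanish. Feasibility is then proved with the help of an auxiliary problem that minimizes the constraint violation. Finally, for stationarity, the reader is referred to the argument of Cocchi and Lapucci (2020, Proposition 6).

The contribution of this note is to replace all three stages with one short argument. Its steps are

i) testing approximate stationarity in the direction of a feasible point $y$, which bounds the complementarity product $\lambda^Tg(x)$ from above by a quantity $\gamma$ that involves no multipliers;

ii) observing that the penalty parameter $\tau$ is left unchanged only if this product is nonnegative;

iii) deducing from i) that $\|\lambda\|_2^2\le\|\mu\|_2^2+2\tau\gamma$, where $\mu$ is the safeguarded multiplier, which gives both feasibility and stationarity when $\tau\to\infty$.

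The proof uses no active sets, no auxiliary problem and no limits of constraint gradients. Bounded and unbounded penalty parameters are distinguished only once.

To our knowledge, the closest earlier argument is the single-point analysis of quasi-variational inequalities by Kanzow and Steck (2019). It combines an asymptotic complementarity estimate (see also Börgens et al., 2020, Lemma 7.4) with a separate feasibility lemma (Kanzow and Steck, 2019, Lemma 6.2) to reach optimality (their Theorem 6.3). The algebra in iii) is the standard algebra behind such estimates. We keep the term $\|\lambda\|_2^2$, and this makes a feasibility lemma unnecessary. Step ii) deals with lists, for which the usual single-point test on the penalty parameter is insufficient (Remark 4.2).

Two other ideas are borrowed. Step i) is the classical proof that the KKT conditions are sufficient under convexity, which Andreani et al. (2010) use in asymptotic form. Drawing both feasibility and optimality from one penalized inequality is also familiar when subproblems are solved globally, exactly or approximately (Birgin and Martínez, 2014, Chapter 5; Kanzow and Steck, 2019, proof of Theorem 4.4; Birgin et al., 2026, Theorems 3.3 and 3.5). Here the objectives may be nonconvex, and the subproblems are solved only to approximate stationarity.

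Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 contains the proofs, including those about the inner loops, and relies on no result from the works above. Section 5 concludes.

## 2. Preliminaries

We study the problem

$$
\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^T\qquad\text{s.t.}\quad g(x)\le 0. \tag{1}
$$

Throughout, $F:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, each $g_i$ is convex, and $\Omega=\{x\mid g(x)\le0\}$ is nonempty.

The relations $\le$ and $<$ between vectors, and the positive part $u_+=\max\{0,u\}$, are understood componentwise. We write $J_H$ for the Jacobian of a map $H$ and $e$ for the vector of ones. The symbol $\|\cdot\|$ stands for any fixed norm on the space at hand, and $\|\cdot\|_2$ for the Euclidean norm. A point $x$ *dominates* $y$ with respect to $H$ if $H(x)\le H(y)$ and $H(x)\ne H(y)$.

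**Definition 2.1.** A point $\bar x\in\Omega$ is *Pareto-stationary* for (1) if $\max_j\nabla f_j(\bar x)^Td\ge0$ for every feasible direction $d$, that is, every $d$ such that $\bar x+td\in\Omega$ for all small $t\ge0$.

Since $\Omega$ is convex, the feasible directions are the positive multiples of the vectors $y-\bar x$ with $y\in\Omega$. The condition is therefore equivalent to

$$
\max_{j=1,\dots,m}\nabla f_j(\bar x)^T(y-\bar x)\ge0\qquad\forall\,y\in\Omega. \tag{2}
$$

Let $H:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. For a nonempty set $I\subseteq\{1,\dots,m\}$, put

$$
\theta_H^I(x)=\min_{\|d\|\le1}\ \max_{j\in I}\nabla H_j(x)^Td. \tag{3}
$$

We omit the superscript when $I=\{1,\dots,m\}$.

**Definition 2.2.** A point $x$ is *$\varepsilon$-Pareto-stationary* for $H$ if $\theta_H(x)\ge-\varepsilon$. By homogeneity, this means that

$$
\max_{j=1,\dots,m}\nabla H_j(x)^Td+\varepsilon\|d\|\ge0\qquad\forall\,d\in\mathbb R^n. \tag{4}
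$$

The algorithm uses two procedures based on Fliege and Svaiter (2000), with fixed parameters $\alpha_0>0$ and $\beta,\delta\in(0,1)$.

- $\texttt{Step}(H,I,x)$ is defined when $\theta^I_H(x)<0$. It takes a minimizer $d$ in (3) and returns $x+\alpha d$, where $\alpha$ is the first of $\alpha_0,\delta\alpha_0,\delta^2\alpha_0,\dots$ to satisfy the Armijo condition

$$
H_j(x+\alpha d)\le H_j(x)+\beta\alpha\nabla H_j(x)^Td\qquad\forall\,j\in I. \tag{5}
$$

- $\texttt{Descent}(H,z,\varepsilon)$ replaces $z$ by $\texttt{Step}(H,\{1,\dots,m\},z)$ as long as $\theta_H(z)<-\varepsilon$, and then returns $z$.

In $\texttt{Step}$ we have $\nabla H_j(x)^Td<0$ for all $j\in I$, so differentiability gives (5) for all small $\alpha>0$. Hence $\texttt{Step}$ terminates, and it strictly decreases every $H_j$ with $j\in I$.

## 3. The algorithm

At iteration $k$, the method holds a finite list $X^k$, a penalty parameter $\tau_k>0$ and a multiplier $\mu^k\in\mathbb R^p_+$. The multiplier estimate and the multi-objective augmented Lagrangian are

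$$
\Lambda^k(x)=\big(\mu^k+\tau_kg(x)\big)_+,\qquad
\mathcal L_k(x)=F(x)+\frac{\|\Lambda^k(x)\|_2^2}{2\tau_k}\,e .
$$

The map $\mathcal L_k$ is continuously differentiable, and its components have gradients

$$
\nabla\mathcal L_{k,j}(x)=\nabla f_j(x)+J_g(x)^T\Lambda^k(x). \tag{6}
$$

Algorithm 1 is Algorithm 3 of CLM in this notation. During iteration $k$, dominance always refers to $\mathcal L_k$.

---

**Algorithm 1: FRONT-ALAMO.**

**Input:** $\mu^0\in\mathbb R^p_+$, $\bar\mu\ge0$, $\rho>1$, $\sigma\in(0,1)$, $\tau_0>0$, tolerances $\varepsilon_k>0$, and a finite nonempty list $X^0\subseteq\Omega$ of points that are mutually nondominated with respect to $F$. The vector $V^0\in\mathbb R^p$ is arbitrary.

For $k=0,1,\dots$:

1. Let $\hat X^k$ consist of the nondominated points of $X^k$, and set $Y=\hat X^k$.

2. For each $x\in\hat X^k$ and each nonempty $I\subseteq\{1,\dots,m\}$ with $\theta^I_{\mathcal L_k}(x)<0$, compute
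$$z=\texttt{Descent}\big(\mathcal L_k,\ \texttt{Step}(\mathcal L_k,I,x),\ \varepsilon_k\big).$$
If no point of $Y$ dominates $z$, delete from $Y$ the points dominated by $z$ and insert $z$.

3. Set $X^{k+1}=Y$. For $i=1,\dots,p$, let $G_i=\max_{x\in X^{k+1}}g_i(x)$ and set
$$V_i^{k+1}=\min\{-G_i,\ \mu_i^k/\tau_k\},\qquad \mu_i^{k+1}=\max\{0,\min\{\mu_i^k+\tau_kG_i,\ \bar\mu\}\}.$$

4. Set $\tau_{k+1}=\tau_k$ if both of the following tests hold, and $\tau_{k+1}=\rho\tau_k$ otherwise:

   **(T1)** $\|V^{k+1}\|\le\sigma\|V^k\|$;

   **(T2)** $\Lambda_i^k(x)\,g_i(x)\ge0$ for all $x\in X^{k+1}$ and all $i$.

---

**Remark 3.1.** CLM phrase the second reason for increasing $\tau_k$ as the existence of $x\in X^{k+1}$ and $i$ with $g_i(x)<0$ and $\mu^k_i+\tau_kg_i(x)>0$. This pair of inequalities is equivalent to $\Lambda_i^k(x)g_i(x)<0$, so step 4 is exactly their rule.

## 4. Convergence analysis

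We first check that each iteration is finite and yields approximately stationary points, and then prove convergence. We work under the same assumption as CLM.

**Assumption 4.1.** For every $u\in\mathbb R^m$, the set $\{x\in\mathbb R^n\mid F(x)\le u\}$ is bounded.

The next two propositions correspond to Propositions 4.1 and 4.2 of CLM. The first is the usual Armijo argument, and the second condenses their reasoning.

**Proposition 4.1.** *Under Assumption 4.1, each iteration of Algorithm 1 terminates and produces a finite nonempty list.*

**Proof.** Step 2 calls $\texttt{Descent}$ finitely often, and every deletion from $Y$ comes with an insertion. It thus suffices to show that each call terminates.

Write $H=\mathcal L_k$ and let $z^0$ be the starting point of the call. The iterates stay in $S=\{z\mid H(z)\le H(z^0)\}$, which is compact because $H$ is continuous and $F\le H$. By the mean value theorem and the uniform continuity of $J_H$ on compact sets, there is $\bar t\in(0,\alpha_0]$ such that

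$$
H(z+td)\le H(z)+tJ_H(z)d+(1-\beta)t\varepsilon_ke
\qquad\text{for } z\in S,\ \|d\|\le1,\ 0<t\le\bar t .
$$

At a nonterminal iterate $z$, the chosen direction satisfies $\varepsilon_ke\le-J_H(z)d$, so every stepsize in $(0,\bar t\,]$ satisfies (5). The accepted stepsize is therefore at least $\delta\bar t$, and $H_1$ decreases by at least $\beta\delta\bar t\varepsilon_k>0$. Since $H_1$ is bounded below on $S$, this can happen only finitely many times. □

**Proposition 4.2.** *Every point of a list $X^{k+1}$ generated by Algorithm 1 is $\varepsilon_k$-Pareto-stationary for $\mathcal L_k$.*

**Proof.** No point of $Y$ ever dominates another: this holds after step 1, and each update preserves it. Suppose that $x\in X^{k+1}$ has $\theta_{\mathcal L_k}(x)<-\varepsilon_k$. Then $x$ is not an output of $\texttt{Descent}$ in iteration $k$, so it belongs to $\hat X^k$ and remains in $Y$ throughout step 2.

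Processing $x$ with $I=\{1,\dots,m\}$ gives a point $z$ with $\mathcal L_k(z)<\mathcal L_k(x)$. If $z$ is inserted, then $x$ is deleted. If it is not, some point of $Y$ dominates $z$, and hence $x$. Both alternatives are impossible. □

We come to the main result, which comprises Propositions 4.4 and 4.5 of CLM.

**Proposition 4.3 (Global convergence).** *Let problem (1) satisfy the hypotheses of Section 2 and Assumption 4.1, and let $\{X^k\}$ be generated by Algorithm 1 with $\varepsilon_k\to0$. If $x^k\in X^k$ for all $k$, then every limit point $\bar x$ of $\{x^k\}$ is feasible and Pareto-stationary for (1).*

**Proof.** Let $x^{k+1}\to\bar x$ along an infinite index set $K$. Fix any $y\in\Omega$ and put

$$
\lambda^k=\Lambda^k(x^{k+1}),\qquad
\gamma_k=\max_j\nabla f_j(x^{k+1})^T(y-x^{k+1})+\varepsilon_k\|y-x^{k+1}\| .
$$

Along $K$, the numbers $\gamma_k$ tend to the finite limit $\bar\gamma=\max_j\nabla f_j(\bar x)^T(y-\bar x)$. By (2), we must show that $g(\bar x)\le0$ and $\bar\gamma\ge0$.

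By Proposition 4.2, we may apply (4) to $\mathcal L_k$ at $x^{k+1}$ with $d=y-x^{k+1}$. The last term in (6) does not depend on $j$, so

$$
\gamma_k\ \ge\ (\lambda^k)^TJ_g(x^{k+1})(x^{k+1}-y)
\ \ge\ (\lambda^k)^T\big(g(x^{k+1})-g(y)\big)
\ \ge\ (\lambda^k)^Tg(x^{k+1}). \tag{7}
$$

The last two inequalities use $\lambda^k\ge0$, the convexity of the $g_i$, and $g(y)\le0$. Step 4 leaves two possibilities.

(a) *$\{\tau_k\}$ is eventually constant.* Then (T1) and (T2) hold for all large $k$. By (T1), $V^k\to0$. Since $g(x^{k+1})\le-V^{k+1}$, it follows that $g(\bar x)\le0$. By (T2), the right-hand side of (7) is eventually nonnegative, so $\bar\gamma\ge0$.

(b) *$\tau_k\to\infty$.* The identity $\|u_+\|_2^2=u_+^Tu$ and (7) give

$$
\|\lambda^k\|_2^2=(\lambda^k)^T\mu^k+\tau_k(\lambda^k)^Tg(x^{k+1})
\le\tfrac12\|\lambda^k\|_2^2+\tfrac12\|\mu^k\|_2^2+\tau_k\gamma_k ,
$$

and therefore

$$
0\le\|\lambda^k\|_2^2\le\|\mu^k\|_2^2+2\tau_k\gamma_k . \tag{8}
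$$

The sequence $\{\mu^k\}$ is bounded by step 3. In particular, along $K$,

$$
\lambda^k/\tau_k=\big(\mu^k/\tau_k+g(x^{k+1})\big)_+\to g(\bar x)_+ .
$$

Dividing (8) by $\tau_k$ and passing to the limit along $K$ gives $\bar\gamma\ge0$. Dividing instead by $\tau_k^2$ gives $\|g(\bar x)_+\|_2^2\le0$, that is, $g(\bar x)\le0$. □

**Remark 4.1.** The points $x^k\in X^k$ are arbitrary, so the result covers the linked sequences of Liuzzi et al. (2016). As in CLM, the existence of a limit point is not asserted. Assumption 4.1 and the strict positivity of $\varepsilon_k$ serve only to make the inner loops finite, and $\{\varepsilon_k\}$ need not be monotone.

**Remark 4.2.** Single-point methods usually control the penalty parameter with (T1) alone. For lists, Proposition 4.3 becomes false if (T2) is removed. Take $n=p=1$, $m=2$ and

$$
f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac12(x-3)^2,\qquad g(x)=x .
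$$

Use the absolute value as norm, with $X^0=\{0\}$, $\mu^0=\bar\mu=3$, $\tau_0=\alpha_0=1$ and $\beta\le\frac12$. For $x\ge-3$ we have

$$
\mathcal L_0(x)=\big((x+1)^2+4,\ x^2+9\big)^T .
$$

The points $-1$ and $0$ satisfy $\theta_{\mathcal L_0}=0$, and neither dominates the other. The only step from $0$ uses $I=\{1\}$ and leads to $-1$. The only step from $-1$ uses $I=\{2\}$ and leads to $0$.

Thus $X^1=\{-1,0\}$, $V^1=0$ and $\mu^1=3$. With (T1) alone, $\tau_k$ stays equal to $1$ and this state repeats forever. But $-1$ is not Pareto-stationary for (1), because the direction $d=1$ is feasible there while $f_1'(-1)=-2$ and $f_2'(-1)=-4$.

## 5. Conclusions

We have reproved the convergence theorem for FRONT-ALAMO with the algorithm, the hypotheses and the conclusions unchanged. Once the inner loops are known to return approximately stationary points, the analysis reduces to inequality (7). For a bounded penalty parameter, the two tests in the algorithm give feasibility and stationarity directly. For an unbounded one, both follow by rescaling (8).

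## References

Where an arXiv identifier is given, statement numbers refer to the arXiv version.

Andreani, R., Martínez, J.M., Svaiter, B.F., 2010. A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. 20 (6), 3533–3554.

Birgin, E.G., De Marchi, A., Mehlitz, P., 2026. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697.

Birgin, E.G., Martínez, J.M., 2014. Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM.

Börgens, E., Kanzow, C., Mehlitz, P., Wachsmuth, G., 2020. New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions. SIAM J. Optim. 30 (4), 2956–2982. arXiv:1912.06531.

Cocchi, G., Lapucci, M., 2020. An augmented Lagrangian algorithm for multi-objective optimization. Comput. Optim. Appl. 77 (1), 29–56.

Cocchi, G., Lapucci, M., Mansueto, P., 2021. Pareto front approximation through a multi-objective augmented Lagrangian method. EURO J. Comput. Optim. 9, 100008.

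Custódio, A.L., Madeira, J.F.A., Vaz, A.I.F., Vicente, L.N., 2011. Direct multisearch for multiobjective optimization. SIAM J. Optim. 21 (3), 1109–1140.

Deb, K., Pratap, A., Agarwal, S., Meyarivan, T., 2002. A fast and elitist multiobjective genetic algorithm: NSGA-II. IEEE Trans. Evol. Comput. 6 (2), 182–197.

Eichfelder, G., 2009. An adaptive scalarization method in multiobjective optimization. SIAM J. Optim. 19 (4), 1694–1718.

Fliege, J., Svaiter, B.F., 2000. Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51 (3), 479–494.

Fliege, J., Vaz, A.I.F., 2016. A method for constrained multiobjective optimization based on SQP techniques. SIAM J. Optim. 26 (4), 2091–2119.

Kanzow, C., Steck, D., 2019. Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. SIAM J. Optim. 29 (4), 3174–3200. arXiv:1810.00406.

Liuzzi, G., Lucidi, S., Rinaldi, F., 2016. A derivative-free approach to constrained multiobjective nonsmooth optimization. SIAM J. Optim. 26 (4), 2744–2774.
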